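\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ri}{\operatorname{ri}}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{\textbf{Bias Management as Hidden Persuasion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the sequential persuasion model of \citet{HOT25}, a principal can both inform an agent and manage her bias. We ask whether bias management may itself be persuasion about a state that the analyst does not see, and whether that state can be recovered. The hidden state is the agent's utility function, which has a common prior with bounded support; the principal's utility is state independent. With free signals this hypothesis is refutable on binary menus. Our main results show that the principal's ranking of menus with at most \emph{three} lotteries determines the whole prior, both probabilities and cardinal utilities, up to one common rescaling of the utilities. With free signals, this holds if the two parties' utilities span at least three dimensions and the uninformed agent is biased; binary menus, or two dimensions, do not suffice in general. With a positive entropy cost, it holds if the agent's utilities are not all collinear and their mean is not collinear with the principal's utility. The price of information is then identified as well.
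\end{abstract}

\section{Introduction}

A principal who lets an agent choose from a menu can influence her in two ways: he can change what she believes, or he can change what she wants. \citet{HOT25}, henceforth HOT, model both. Their principal first persuades the agent about an objective state, as in \citet{KG11}, and then \emph{manages her bias} by selecting a distribution of her taste at a cost. The two activities are told apart by using menus of lotteries. The objective state is irrelevant for these menus, so any influence they reveal is attributed to bias management.

This attribution presumes that the analyst has listed everything the agent is unsure about. An employee may not know how much she would enjoy an assignment, and a manager who tells her will seem to have changed her taste. In this paper, we ask whether bias management can be persuasion about a \emph{hidden} state and, if it is, what menu choice reveals about that state. We take the state to be the agent's von Neumann--Morgenstern utility, with a common prior of bounded support. As in HOT, the principal has a fixed utility. Signals are free, or cost a multiple of their mutual information. The analyst observes only the principal's ranking of menus of lotteries.

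We first show that free hidden persuasion is more restrictive than bias management, and give an exact test for finitely many binary menus with distinct, interior success probabilities (Theorem~\ref{pairs}). Our main results concern identification. With free signals, suppose that the utilities of the two parties span at least three dimensions and that the uninformed agent is biased. Then menus with at most three lotteries identify the prior up to a single rescaling of the agent's utilities (Theorem~\ref{free}). Neither the number of lotteries nor the number of dimensions can be lowered (Proposition~\ref{sharp}). With a positive price of information, the same menus identify the prior and the price, provided that the agent's utilities are not all collinear and their mean is not collinear with the principal's utility (Theorem~\ref{costly}). For free signals, and under linear independence conditions stated below, we also give an elicitation formula, a comparison of agents, and an extension to a principal with state-dependent utility (Theorems~\ref{elicit}--\ref{joint}).

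Identification of this strength is unusual for subjective states. In \citet{DLR01}, the probability of a state cannot be separated from the scale of utility in that state. The random Strotz model of \citet{DL12} and the self-regulation model of \citet{MO18} involve only ordinal tastes. Existing ways of separating probabilities from utilities add structure or data, such as objective states \citep{Sadowski13}, ex-post random choice \citep{AS13}, or random choice under two sources of information \citep{Lu19}. Under persuasion, menu choice is enough. The principal pools states in which the agent dislikes an option with states in which she likes it. How much he can pool depends on the intensity of her preferences, while his payoff depends on the probabilities alone.

The closest work on persuasion takes the state space as given. This is the case in HOT, in \citet{Jakobsen21,Jakobsen24}, who identifies the parameters of the model using acts on objective states, and in \citet{Mensch25}, who tests the model with state-dependent stochastic choice and a known receiver utility. Mensch also raises the reverse problem, with a known sender utility and an unknown receiver utility. We study a problem of that kind, but with different data. \citet{Ozbek26} analyzes information and bias management as two distinct instruments. We know of no earlier identification of a persuasion problem with unobserved states from menu choice. Our proofs use lift zonoids \citep{KM98}, the easy direction of persuasion duality (see, e.g., \citealp{DM19}), and the logit solution of entropy-cost problems \citep{MM15}. Recovering a distribution from a family of small test menus is an idea that we take from \citet{Lu16}.

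Section 2 sets up the model and Section 3 states the axioms we use. Section 4 contains the main results. Section 5 discusses their limits and an extension, and Section 6 concludes. The proofs are in the Appendix.

\section{Framework and model}

\subsection*{Environment}

Let $X$ be a set of $n$ prizes, $E=\{w\in\R^n:\sum_i w_i=0\}$ the space of utilities, and $\mathcal V$ its unit sphere. We subtract the uniform lottery from every lottery. This changes no expected utility, and it makes $\Delta(X)$ a neighborhood of $0$ in $E$. A \emph{menu} is a non-empty closed subset of $\Delta(X)$; these are the constant menus of HOT. We write $A\alpha B=\{\alpha a+(1-\alpha)b:a\in A,\ b\in B\}$. The primitive is the principal's preference $\succsim$ over menus.

The principal's utility is $u\in\mathcal V$, and $H=\{x\in E:u\cdot x>0\}$ is the set of directions that he regards as improvements. An agent with utility $w\in E$ who breaks ties in his favor gives him the Strotz payoff
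\[
\phi_A(w)=\max\{u\cdot a: a\in \textstyle\arg\max_{b\in A}w\cdot b\}.
\]
This function is upper semi-continuous, does not change when $w$ is multiplied by a positive number, and satisfies $\phi_{A\alpha B}=\alpha\phi_A+(1-\alpha)\phi_B$.

\subsection*{Two models of influence}

\paragraph{Bias management:}
On menus of lotteries, HOT's sequential model takes the form introduced by \citet{MO18},
\begin{equation}\label{bm}
U(A)=\max_{\lambda\in\Delta(\mathcal V)}\Big[\int\phi_A\,d\lambda-c_{\mathcal V}(\lambda)\Big],
\end{equation}
where $c_{\mathcal V}:\Delta(\mathcal V)\to[0,\infty]$ is lower semi-continuous with minimum zero. We call a preference with such a representation a \emph{bias management} preference.

\paragraph{Hidden persuasion:}
A \emph{prior} is a compactly supported probability measure $\mu$ on $E$. Its mean $\bar w$ is the utility of the uninformed agent. A \emph{signal} is a joint distribution of the state $w\sim\mu$ and a posterior mean $\hat w$, so that $\mathbb E[w\mid\hat w]=\hat w$. We say that $\succsim$ is a \emph{hidden persuasion} preference, represented by $(u,\mu,\kappa)$, if it is represented by
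\begin{equation}\label{hp}
U(A)=\max_{\text{signals}}\big[\,\mathbb E\,\phi_A(\hat w)-\kappa I(w;\hat w)\,\big].
\end{equation}
Here $I$ is mutual information and $\kappa\ge0$ is its price, with $0\cdot\infty=0$. The preference is \emph{free} if $\kappa=0$. The case $\kappa>0$ is the entropy version of the costly persuasion of \citet{GK14}. The maximum exists because the set of signals is weak* compact and $I$ is lower semi-continuous.

Hidden persuasion is a case of bias management. Let $R$ bound $|w|$ on $\supp\mu$. Define $c_{\mathcal V}(\lambda)$ as the least value of $\kappa I(w;(\ell,v))$ over joint distributions of $w\sim\mu$, $v\sim\lambda$ and $\ell\in[0,R]$ with $\mathbb E[w\mid\ell,v]=\ell v$, and as $\infty$ if there is none. This cost is lower semi-continuous by compactness. It turns \eqref{bm} into \eqref{hp}, because $\phi_A(v)\le\phi_A(\ell v)$, with equality if $\ell>0$ or $v=u$. Thus a principal who first persuades about the objective state, and then separately about an independent hidden one, follows HOT's sequential model.

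Some restriction on the cost of signals is needed to give the hypothesis content. Suppose that $\mu$ is uniform on the vertices of a full-dimensional simplex centered at $0$. For any $\lambda$ and $\varepsilon>0$, some signal yields a small multiple of $v\sim\lambda$ with probability $1-\varepsilon$, and one balancing posterior otherwise. With unrestricted costs, every function \eqref{bm} could therefore be approximated uniformly.

\medskip
A \emph{rescaling} of $\mu$ is the distribution of $kw$ for a constant $k>0$. Rescaling does not affect \eqref{hp}. The uninformed agent is \emph{biased} if $\bar w\notin\R_+u$, where $\R_+=[0,\infty)$. The prior is \emph{rich} if $u$ and $\supp\mu$ together span at least three dimensions. Richness requires $n\ge4$, but two states are enough.

\section{Axioms}

Hidden persuasion inherits every implication of \eqref{bm}. Here we state one further implication, and recall an axiom that the model typically violates.

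\subparagraph*{Binary menus:}
If $a-b\in H$, the \emph{success probability} of $\{a,b\}$ is the number $p$ with $\{a,b\}\sim\{pa+(1-p)b\}$. Under free hidden persuasion, it is the largest probability with which the agent can be led to choose $a$. For example, suppose that $w\cdot(a-b)$ equals $1$ or $-\gamma$ with equal probabilities, where $\gamma\ge1$. Then $p=(1+1/\gamma)/2$, so the value of the menu responds to the intensity $\gamma$.

\begin{itemize}
\item \textbf{Axiom 1.} [No Shortcut] If $\{a\}\succ\{b\}\succ\{c\}$ and $\{a,c\}\succsim\{a\}\alpha\{c\}$, then $\{a,b\}\succsim\{a\}\alpha\{b\}$ or $\{b,c\}\succsim\{b\}\alpha\{c\}$.
\end{itemize}

A message that makes the agent accept $a$ over $c$ also makes her accept at least one of the two intermediate steps. Bias management need not satisfy the axiom. If the agent ranks three prizes in the order $a,c,b$ or in the order $b,a,c$, each with fixed probability $1/2$, then $\{a,c\}$ has success probability $1$ and the other two pairs have $1/2$.

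\subparagraph*{Independence:}
The next condition is Axiom 9 of HOT, who use it to separate an exogenously uncertain bias from a managed one.

\begin{itemize}
\item \textbf{Axiom 2.} [Constant-menu Independence] $A\succsim B\iff A\alpha C\succsim B\alpha C$, for all menus $A,B,C$ and all $\alpha\in(0,1)$.
\end{itemize}

\section{Analysis}

We start with binary menus and then show what a third lottery adds.

\paragraph{Testing hidden persuasion:}
A version of No Shortcut with several steps exhausts the content of the free model on finite binary data without ties.

\begin{thm}\label{pairs}
Every free hidden persuasion preference satisfies Axiom 1. Moreover, fix $u$, pairs of lotteries with $x_i=a_i-b_i\in H$ for $i=1,\dots,N$, and numbers $0<p_1<\dots<p_N<1$. There is a prior $\mu$ such that $(u,\mu,0)$ gives each $\{a_i,b_i\}$ the success probability $p_i$ if and only if no $x_i$ is a non-negative linear combination of $x_1,\dots,x_{i-1}$. In that case $N+1$ states suffice.
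\end{thm}

The test depends only on the order of the success probabilities. An analyst can therefore reject free persuasion as an explanation of bias management without any knowledge of the hidden states.

\paragraph{Free persuasion:}
If the uninformed agent is not biased, the principal stays silent and obtains $\max_{a\in A}u\cdot a$ from every menu. Nothing more can then be learned about $\mu$. For rich priors, this is the only obstacle to identification.

\begin{thm}\label{free}
Let $\succsim$ be represented by $(u,\mu,0)$, where $\mu$ is rich and $\bar w\notin\R_+u$. Let $\succsim'$ be represented by any $(u',\mu',0)$. The two preferences agree on menus with at most three lotteries if and only if $u'=u$ and $\mu'$ is a rescaling of $\mu$.
\end{thm}

Theorem~\ref{free} recovers the set of hidden states, their probabilities, and the agent's utility in each of them in a common unit. It even distinguishes two states in which the agent has the same ranking of lotteries and differs only in how much she cares. It also implies that, within the model, the ranking of three-element menus determines the ranking of all menus.

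The reason is as follows. A binary signal splits $\bar w$ into two vectors, namely the two posterior means weighted by their probabilities. The agent's behavior depends only on the directions of these vectors. But two independent vectors with known directions and a known sum also have known lengths. The difficulty is to make the principal reveal which directions he can induce. We do this by adding a third lottery that is very bad for him, so that he must keep the agent away from it.

\paragraph{Costly persuasion:}
When $\kappa>0$, bounded prizes may be too small to justify very informative signals, and the price is itself unknown. Identification nevertheless survives, and it needs one dimension less.

\begin{thm}\label{costly}
Let $\succsim$ be represented by $(u,\mu,\kappa)$, where $\kappa>0$, $\bar w\notin\R u$, and $\supp\mu\not\subset\R\bar w$. Let $\succsim'$ be represented by any $(u',\mu',\kappa')$ with $\kappa'\ge0$. The two preferences agree on menus with at most three lotteries if and only if $u'=u$, $\kappa'=\kappa$, and $\mu'$ is a rescaling of $\mu$.
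\end{thm}

Theorem~\ref{costly} applies with three prizes, and it places no upper bound on $\kappa$. The proof uses menus on which the principal buys very little information. These reveal the cost of an open set of binary signals, and analytic continuation determines the rest.

\paragraph{Elicitation of the prior:}
With free signals, the prior can be computed directly. For $x\in H$, put $\hat x=x/(u\cdot x)$. For $x,y\in H$ and $L>0$, consider the sets
\[
T^1_L=\{\hat x,\ 0,\ -L\hat y\},\qquad T^2_L=\{(1+L)\hat x-L\hat y,\ 0,\ -L\hat y\}.
\]
In both, the principal's utilities are $1$, $0$ and $-L$. When $\kappa=0$, formula \eqref{hp} makes sense for any non-empty compact $T\subset E$ and is positively homogeneous in $T$. So $U(T)$ is observable: it is the number $p$ with $\varepsilon T\sim\{\varepsilon pu\}$ for small $\varepsilon>0$. Define
\[
\Pi(x,y)=\inf_{L>0}\max\{U(T^1_L),U(T^2_L)\}.
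\]

\begin{thm}\label{elicit}
Let $\succsim$ be represented by $(u,\mu,0)$, where $\mu$ is rich and $\bar w\notin\R u$. Then, for every $q\in E$,
\[
\int(1+q\cdot w)_+\,\mu(dw)=\sup\{\Pi(x,y)-y\cdot\bar w:\ x,y\in H,\ x-y=q\}.
\]
\end{thm}

Binary menus reveal the direction of $\bar w$ (Lemma~\ref{mean}), and its length is a normalization. The right side is therefore observable. The left side, as a function of $q$, determines $\mu$ (Lemma~\ref{zonoid}).

\paragraph{Comparative statics:}
We next ask when a principal values commitment less with one agent than with another. Let $\succsim$ and $\succsim'$ be represented by $(u,\mu,0)$ and $(u,\mu',0)$.

\begin{thm}\label{comp}
Suppose that $\mu'$ has states $w_1,\dots,w_K$ with probabilities $\alpha_1,\dots,\alpha_K>0$, and that $u,w_1,\dots,w_K$ are linearly independent. The following are equivalent: (i) $\{a\}\succsim A$ implies $\{a\}\succsim'A$, for all $a$ and $A$; (ii) there are $k\ge0$ and $t_1,\dots,t_K\ge0$ such that, under $\mu$, the principal can send $K$ messages with probabilities $\alpha_i$ and posterior means $kw_i+t_iu$.
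\end{thm}

Under the independence assumption, an agent can thus be easier to manage for only two reasons. She may have more to learn, in the sense of Blackwell, or her utilities may be shifted toward the principal's.

\section{Discussion}

\subsection{Limits of identification}

The two occurrences of the number three in Theorem~\ref{free} are both best possible.

\begin{prop}\label{sharp}
Let $\kappa=0$. (i) If $n\ge4$, there are two distinct rich priors with the same mean $\bar w\notin\R u$ that induce the same ranking of menus with at most two lotteries. (ii) If $n\ge3$, there are two distinct priors with the same mean $\bar w\notin\R u$, whose supports each span a plane containing $u$, that induce the same ranking of all menus.
\end{prop}

By Theorem~\ref{costly}, the two priors in (ii) can be told apart as soon as information has a positive price.

\subsection{Uncertain bias}

In HOT's model of uncertain bias, the taste distribution is exogenous and Axiom 2 holds. That model meets free hidden persuasion only in a dual-self form, as in \citet{CK09}.

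\begin{prop}\label{indep}
A free hidden persuasion preference satisfies Axiom 2 if and only if there are $\beta\in[0,1]$ and $v\in\mathcal V$ such that $U(A)=\beta\phi_A(u)+(1-\beta)\phi_A(v)$ for all $A$.
\end{prop}

\subsection{Axioms on small menus}

Small menus identify the free model, but they cannot confirm it.

\begin{prop}\label{bounded}
Let $n\ge4$ and $K\ge3$. Some bias management preference agrees with a free hidden persuasion preference on all menus with at most $K$ lotteries, but is not itself a free hidden persuasion preference.
\end{prop}

Hence no set of axioms that refers only to menus of bounded size can single out free hidden persuasion among bias management preferences.

\subsection{State-dependent principal}

In \citet{KG11}, the sender's utility may also depend on the state. Fix a subspace $W\subset E$ that is known to contain the principal's possible utilities. Fix also a direction $e\in E$ that he regards as an improvement in every state, and use it as the unit of account. A \emph{joint prior} is a compactly supported distribution $\rho$ of pairs $(\tilde u,w)\in W\times E$ with $\tilde u\cdot e=1$. Signals about $(\tilde u,w)$ are free. The agent maximizes the posterior mean of $w$ and breaks ties in favor of the principal, whose payoff from $a$ is $\tilde u\cdot a$. The free model above is the case $W=\R u$, $e=u$.

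\begin{thm}\label{joint}
Let $\rho$ be a joint prior under which $\bar w\notin W$, and $w\notin W+\R\bar w$ with positive probability. A joint prior $\rho'$, for the same $W$ and $e$, induces the same ranking of menus with at most four lotteries if and only if it is the distribution of $(\tilde u,kw)$ under $\rho$ for some $k>0$.
\end{thm}

The assumption requires the agent to care about at least two dimensions that the principal ignores. Menu choice then also reveals how the two parties' utilities are correlated.

\section{Conclusion}

Bias management can be read as persuasion about a state that the analyst has left out. With free signals this reading can be refuted on binary menus. When the reading is correct, and the conditions of Theorem~\ref{free} or Theorem~\ref{costly} hold, three-element menus recover the omitted state space together with its probabilities and cardinal utilities. These conclusions use the common prior and the stated form of the information cost. We have not axiomatized the model on all menus. Nor have we described everything that is identified when the conditions of the two theorems fail.

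\appendix
\section{Appendix}

\subsection{Preliminaries}

For $k,t\ge0$ we have
\begin{equation}\label{mono}
\phi_A(kw+tu)\ge\phi_A(w).
\end{equation}
This is clear if $k=0$ or $t=0$. Otherwise, if $a$ is optimal for $w$ and $a'$ is optimal for $kw+tu$, then $tu\cdot(a'-a)\ge kw\cdot(a-a')\ge0$.

A \emph{rule} is a measurable function $s:E\to[0,1]$, giving the probability of the first of two messages. We write
\[
\alpha=\int s\,d\mu,\qquad m=\int s(w)\,w\,\mu(dw),\qquad m^c=\bar w-m.
\]
Its mutual information is $I(s)=h(\alpha)-\int h(s)\,d\mu$, where $h$ is the binary entropy. The pairs $(\alpha,m)$ form a compact convex set $Z_\mu$, the \emph{lift zonoid} of $\mu$. Put
\[
G_\mu(q)=\int(1+q\cdot w)_+\,d\mu=\max\{\alpha+q\cdot m:(\alpha,m)\in Z_\mu\}.
\]
Every rule gives a lower bound on $U$, and Jensen's inequality gives an upper bound:
\begin{align}
U(A)&\ge\alpha\phi_A(m)+(1-\alpha)\phi_A(m^c)-\kappa I(s),\label{low}\\
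U(A)&\le\int g\,d\mu\quad\text{if $g$ is convex and $g\ge\phi_A$ on $\mathrm{co}(\supp\mu)$.}\label{up}
\end{align}
For a finite menu, a signal can be replaced by a recommendation of the lottery that it leads to. The recommended lottery remains optimal for the agent, and mutual information does not increase. In particular, when $\kappa=0$, the success probability of a pair with $x=a-b\in H$ is
\begin{equation}\label{P}
P(x)=\max\{\alpha:(\alpha,m)\in Z_\mu,\ x\cdot m\ge0\}.
\end{equation}

The first lemma is a form of the uniqueness theorem for lift zonoids \citep{KM98}.

\begin{lemma}\label{zonoid}
The function $G_\mu$, and hence the set $Z_\mu$, determines $\mu$.
\end{lemma}

\begin{proof}
Near $q=0$ we have $G_\mu(q)=1+q\cdot\bar w$, which gives the mean. For $t>0$, $\int(t+q\cdot w)_+\,d\mu=tG_\mu(q/t)$. The identity $\xi_+=\xi+(-\xi)_+$ then gives the same integral for $t<0$. Its derivative in $t$ gives the distribution of $q\cdot w$, and the Cram\'er--Wold theorem applies.
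\end{proof}

\begin{lemma}\label{mean}
(i) If $a-b\in H$, then $U(\{a,b\})=u\cdot a$ if and only if $a-b$ belongs to $S(\bar w)=\{x\in H:x\cdot\bar w\ge0\}$.

(ii) Suppose that $(u,\mu,\kappa)$ and $(u',\mu',\kappa')$ induce the same ranking of menus with at most $K\ge2$ lotteries. Then $u=u'$, and $U=U'$ on those menus. If $\bar w\notin\R_+u$, then $\bar w'$ is a positive multiple of $\bar w$.
\end{lemma}

\begin{proof}
(i) If $(a-b)\cdot\bar w\ge0$, silence yields $u\cdot a$. Conversely, a signal that yields $u\cdot a$ has $(a-b)\cdot\hat w\ge0$ almost surely, and we can take expectations.

(ii) Singletons determine $u$. The value $U(A)$ lies between the least and greatest utilities in $A$, so $A$ has a singleton equivalent, which determines $U(A)$. By (i), $S(\bar w)=S(\bar w')$. The set $S(\bar w)$ equals $H$ if $\bar w\in\R_+u$, and it is empty if $\bar w$ is a negative multiple of $u$. Otherwise the hyperplane $\bar w^\perp$ cuts $H$, and $S(\bar w)$ determines this hyperplane and its positive side.
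\end{proof}

When $\bar w\notin\R u$, Farkas' lemma shows that the vectors $w$ with $x\cdot w\ge0$ for all $x\in S(\bar w)$ are exactly those in $\R_+\bar w+\R_+u$.

\begin{lemma}\label{test}
Let $\kappa=0$, $x,y\in H$ and $q=x-y$. (i) We have $\Pi(x,y)-y\cdot\bar w\le G_\mu(q)$. (ii) If $(\alpha,m)\in Z_\mu$ and $x\cdot m=y\cdot m^c=0$, then $\Pi(x,y)-y\cdot\bar w\ge\alpha+q\cdot m$.
\end{lemma}

\begin{proof}
Write either test menu as $T=\{a,0,c\}$ with $c=-L\hat y$. In $T^1_L$ the vector $a$ is a positive multiple of $x$, and in $T^2_L$ the vector $a-c$ is.

(i) If $w$ chooses $a$, then $x\cdot w\ge0$. If it chooses $0$, then $y\cdot w\ge0$. For large $L$, we also have $-L\le y\cdot w$ on $\mathrm{co}(\supp\mu)$. On that set, therefore,
\[
\phi_T(w)\le\max\{1+x\cdot w,\ y\cdot w\}=y\cdot w+(1+q\cdot w)_+.
\]
Now apply \eqref{up}.

(ii) Fix any $L$. The utility $m^c$ is indifferent between $0$ and $c$, so $\phi_T(m^c)\ge0$ for both menus. If $y\cdot m\ge0$, then $m\cdot a=0\ge m\cdot c$ in $T^1_L$. If $y\cdot m\le0$, then $m\cdot a=m\cdot c\ge0$ in $T^2_L$. So $\phi_T(m)=1$ for one of the two menus, and \eqref{low} gives $\Pi(x,y)\ge\alpha$. Finally, $y\cdot\bar w=y\cdot m=-q\cdot m$.
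\end{proof}

\subsection{Proofs of the results in the text}

The ``if'' parts of Theorems~\ref{free}, \ref{costly} and \ref{joint} are immediate, since rescaling affects neither the agent's choices nor mutual information.

\paragraph*{Proof of Theorem \ref{pairs}:}
\emph{[Necessity]:} If $(a-c)\cdot m\ge0$, then $(a-b)\cdot m\ge0$ or $(b-c)\cdot m\ge0$. With \eqref{P}, this gives Axiom 1. Next, take $(p_i,m)\in Z_\mu$ with $x_i\cdot m\ge0$. For $j<i$ we have $P(x_j)<p_i$, so $x_j\cdot m<0$. Since $x_i\ne0$, it is not a non-negative combination of $x_1,\dots,x_{i-1}$.

\emph{[Sufficiency]:} By Farkas' lemma, there is $z_i$ with $z_i\cdot x_i>0\ge z_i\cdot x_j$ for all $j<i$. Subtracting a positive multiple of $u$, we obtain $v_i$ with $v_i\cdot x_i=0>v_i\cdot x_j$ for all $j<i$. Set $v_{N+1}=-u$, $p_0=0$, $p_{N+1}=1$ and $m_0=0$. For $i=1,\dots,N+1$, define recursively
\[
m_i=M_iv_i,\qquad w_i=\frac{m_i-m_{i-1}}{p_i-p_{i-1}},
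\]
with $M_i>0$ so large that $x_j\cdot w_i<\min\{0,x_j\cdot w_1,\dots,x_j\cdot w_{i-1}\}$ for every $j<i$. Give $w_i$ probability $p_i-p_{i-1}$.

Pooling the first $j$ states yields $(p_j,m_j)\in Z_\mu$ with $x_j\cdot m_j=0$, so $P(x_j)\ge p_j$. Let $\gamma=-1/(x_j\cdot w_{j+1})>0$. Then $1+\gamma x_j\cdot w_i>0$ exactly when $i\le j$. Hence $P(x_j)\le G_\mu(\gamma x_j)=p_j+\gamma x_j\cdot m_j=p_j$. \qed

\paragraph*{Proof of Theorem \ref{elicit}:}
By Lemma~\ref{test}(i), the supremum is at most $G_\mu(q)$. By richness, there is $z$ orthogonal to $u$ and $\bar w$ such that $z\cdot w$ is not almost surely zero. As $z\cdot w$ has mean zero, the rule $\mathbf 1\{z\cdot w>0\}$ has $z\cdot m>0$. Since $Z_\mu$ is convex, its points with $z\cdot m\ne0$ are dense in it.

At such a point, $u$, $m$ and $m^c$ are linearly independent. So we can choose $y$ with
\[
y\cdot m^c=0,\qquad y\cdot m=-q\cdot m,\qquad y\cdot u>|q\cdot u|.
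\]
Then $y$ and $x=y+q$ satisfy the conditions of Lemma~\ref{test}(ii), and the supremum is at least $\alpha+q\cdot m$. By density, it is at least $G_\mu(q)$. \qed

\paragraph*{Proof of Theorem \ref{free}:}
By Lemma~\ref{mean}, $u=u'$, the two models have the same $\Pi$, and we may rescale $\mu'$ so that $\bar w'=\bar w$. By Lemma~\ref{zonoid}, it suffices to show that $G_\mu=G_{\mu'}$.

\emph{Case 1: $\bar w\notin\R u$.} Theorem~\ref{elicit} for $\mu$ and Lemma~\ref{test}(i) for $\mu'$ give $G_\mu\le G_{\mu'}$. With $z$ as in the preceding proof, $G_{\mu'}(Mz)\ge G_\mu(Mz)>1$ for large $M$. Hence $\mu'$ is rich too, and the reverse inequality follows by symmetry.

\emph{Case 2: $\bar w$ is a negative multiple of $u$.} Rescale both priors so that $\bar w=-u$. Using only $\supp\mu\not\subset\R u$, we first show that
\begin{equation}\label{edge}
G_\mu(q)\le G_{\mu'}(q)\quad\text{if }\ q\cdot u\le0\ \text{ or }\ \int(q\cdot w)_+\,d\mu>1.
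\end{equation}
The rule $\mathbf 1\{q\cdot w>-1\}$ attains $G_\mu(q)$. If it has $\alpha=1$, then $G_\mu(q)=1+q\cdot\bar w\le G_{\mu'}(q)$. Otherwise $q\cdot m^c<0$. Also $q\cdot m>0$: under the first condition $q\cdot m=-q\cdot u-q\cdot m^c$, and under the second $q\cdot m\ge\int(q\cdot w)_+\,d\mu-1$.

Approximate this point by points $(\alpha,m)\in Z_\mu$ that keep both strict inequalities and have $m\notin\R u$. Then $m$ and $m^c$ are independent, so there are $x,y$ with $x-y=q$ and $x\cdot m=y\cdot m^c=0$. Since $u=-m-m^c$, we have $u\cdot y=q\cdot m>0$ and $u\cdot x=-q\cdot m^c>0$. Lemma~\ref{test}(ii) for $\mu$ and Lemma~\ref{test}(i) for $\mu'$ give $\alpha+q\cdot m\le G_{\mu'}(q)$. Passing to the limit proves \eqref{edge}.

Fix $z_0\perp u$ with $\int(z_0\cdot w)_+\,d\mu>0$. Applying \eqref{edge} to a large multiple of $z_0$ shows that $\supp\mu'\not\subset\R u$. So \eqref{edge} also holds with the priors exchanged, and $G_\mu(q)=G_{\mu'}(q)$ whenever $q\cdot u\le0$.

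The signed measure $\delta=\mu-\mu'$ has zero mass and zero mean. It follows that $\int(q\cdot w-t)_+\,d\delta=0$ whenever $q\cdot u\ge0$ and $t>0$. Integrating against $t^{k-2}\,dt$ gives $\int(q\cdot w)_+^k\,d\delta=0$ for all $k\ge2$. Take $q=z+\tau u$ with $z\perp u$ and $\tau\ge0$, and take $k=i+j$ with $i\ge2$ and $j\ge0$. Differentiating $j$ times at $\tau=0$ gives $\int(z\cdot w)_+^i(u\cdot w)^j\,d\delta=0$. Combining this with the same equation for $-z$, we get
\[
\int(z\cdot w)^i(u\cdot w)^j\,d\delta=0.
\]
Let $w_\perp$ be the projection of $w$ on $u^\perp$. The $i$th powers of linear forms span the homogeneous polynomials of degree $i$. So the compactly supported measure $|w_\perp|^2\delta$ annihilates all polynomials, and must be zero. Thus $\delta$ is carried by $\R u$.

Finally, take any $q\in E$. For large $M$, the vector $q+Mz_0$ satisfies the second condition in \eqref{edge} for both priors. Since $z_0\cdot w=0$ on $\R u$,
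\[
G_\mu(q)-G_{\mu'}(q)=G_\mu(q+Mz_0)-G_{\mu'}(q+Mz_0)=0,
\]
as required. \qed

\paragraph*{Proof of Theorem \ref{costly}:}
By Lemma~\ref{mean}, $u=u'$ and $U=U'$ on menus with at most three lotteries. Rescale the priors so that $\bar w=\bar w'$ and $|\bar w|=1$. Write $Z=Z_\mu$, and let $J(\alpha,m)$ be the infimum of $\kappa I(s)$ over the rules that yield $(\alpha,m)\in Z$. Define $Z'$ and $J'$ in the same way for the second model. We show that $J=J'$ on an open set and then extend the equality.

\medskip
\emph{Step 1: the cost of a rule.} For $\theta=(\theta_0,\theta_1)\in\R\times E$, define
\[
\Phi(\theta)=\int\log\big(1+e^{\theta_0+\theta_1\cdot w}\big)\,d\mu,\qquad s_\theta(w)=\frac{e^{\theta_0+\theta_1\cdot w}}{1+e^{\theta_0+\theta_1\cdot w}}.
\]
The rule $s_\theta$ yields $(\alpha,m)=\nabla\Phi(\theta)$. Let $\mathcal L$ be the span of $\{(1,w):w\in\supp\mu\}$, which is also the affine hull of $Z$. The function $\Phi$ depends only on the projection of $\theta$ on $\mathcal L$. On $\mathcal L$ it is real analytic with positive definite Hessian. It differs from the support function of $Z$ by at most $\log2$, so $\Phi(\theta)-\theta\cdot\zeta$ is coercive on $\mathcal L$ for each $\zeta$ in the relative interior $\ri Z$. Hence $\nabla\Phi$ is an analytic diffeomorphism from $\mathcal L$ onto $\ri Z$.

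The rule $s_\theta$ maximizes $s(w)(\theta_0+\theta_1\cdot w)+h(s(w))$ pointwise. It therefore has the least mutual information among the rules with the same $(\alpha,m)$, and
\[
J(\alpha,m)=\kappa\,[\,h(\alpha)+\Phi^*(\alpha,m)\,]\quad\text{on }\ri Z,
\]
where $\Phi^*$ is the convex conjugate. Since $\nabla\Phi^*=(\nabla\Phi)^{-1}$ within $\mathcal L$, the function $J$ is analytic on $\ri Z$. Moreover, $|\nabla J|\to\infty$ on approach to any relative boundary point with $0<\alpha<1$.

\medskip
\emph{Step 2: an unconstrained problem.} Let $J^*(r,q)=\sup_s[r\alpha+q\cdot m-\kappa I(s)]$. Write $-h(\alpha)=\max_{\beta}[\alpha\log\beta+(1-\alpha)\log(1-\beta)]$ and maximize over $s$ pointwise. As in \citet{MM15}, this gives
\[
J^*(r,q)=\max_{\beta\in[0,1]}\ \kappa\int\log\big(\beta e^{(r+q\cdot w)/\kappa}+1-\beta\big)\,d\mu.
\]
Given $\theta$ such that $\theta_1\cdot w$ is not almost surely constant, set
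\begin{equation}\label{param}
(\alpha,m)=\nabla\Phi(\theta),\qquad q=\kappa\theta_1,\qquad r=\kappa\Big(\theta_0-\log\frac{\alpha}{1-\alpha}\Big).
\end{equation}
At this $(r,q)$ the objective is strictly concave in $\beta$. Its derivative at $\beta=\alpha$ is $\kappa\int[s_\theta/\alpha-(1-s_\theta)/(1-\alpha)]\,d\mu=0$, so $\alpha$ is the unique maximizer. By the envelope theorem, $J^*$ is differentiable at $(r,q)$, and
\begin{equation}\label{env}
\nabla J^*(r,q)=(\alpha,m),\qquad J^*(r,q)=r\alpha+q\cdot m-J(\alpha,m).
\end{equation}

\medskip
\emph{Step 3: menus whose worst lottery is never chosen.} Let $R$ bound $|w|$ on both supports. Call a menu $T=\{a,0,-c\}$ in the interior of $\Delta(X)$ \emph{safe} if $a,c\in H$ and
\[
(u\cdot a)\,R\,|c|<(u\cdot c)(\bar w\cdot c).
\]
This is an open condition, and it implies $\bar w\cdot c>0$.

In either model, take an optimal signal for a safe menu. Let $s(w)$ be the probability that $a$ is chosen in state $w$, and let $\gamma$ be the total probability that $-c$ is chosen. Since $c\cdot\hat w\ge0$ whenever $0$ is chosen, we have $c\cdot m^c\ge-\gamma R|c|$. Put $t=\min\{1,\gamma R|c|/(\bar w\cdot c)\}$ and consider the rule $(1-t)s$. It is a garbling of the optimal signal, so it costs no more. Its first message leads to $a$. Its second message has weighted mean $(1-t)m^c+t\bar w$, whose product with $c$ is non-negative, so that message gives the principal at least $0$. The new rule thus gains at least $\gamma\,u\cdot c-t\,u\cdot a$. By safety this is positive if $\gamma>0$. Hence $\gamma=0$, and together with \eqref{low} we obtain
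\begin{equation}\label{prog}
U(T)=\max\big\{\alpha\,u\cdot a-J(\alpha,m):\ (\alpha,m)\in Z,\ a\cdot m\ge0,\ (a+c)\cdot m\ge0,\ c\cdot m^c\ge0\big\}.
\end{equation}
The maximum is attained by the optimal signal. The same formula holds for $U'$, $J'$ and $Z'$. For any $\gamma_1,\gamma_2\ge0$, \eqref{prog} implies
\begin{equation}\label{dual}
U(T)\le J^*(u\cdot a,\ \gamma_1a-\gamma_2c)+\gamma_2\,c\cdot\bar w.
\end{equation}

\medskip
\emph{Step 4: an open set of optimal rules.} Call $\theta$ \emph{good} if $\theta_1\cdot w$ is not almost surely constant and, in the notation \eqref{param}, the following hold. The vectors $m$ and $m^c$ are independent, and there are a safe menu and $\gamma_1,\gamma_2>0$ with
\[
u\cdot a=r,\qquad\gamma_1a-\gamma_2c=q,\qquad a\cdot m=c\cdot m^c=0.
\]
In that case $(a+c)\cdot m=c\cdot\bar w>0$, so $(\alpha,m)$ is feasible in \eqref{prog}. Since $q\cdot m=-\gamma_2\,c\cdot\bar w$, \eqref{env} shows that $(\alpha,m)$ is optimal and that \eqref{dual} holds with equality.

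We claim that the good $\theta$ include a non-empty open set. The vectors $z$ with $z\cdot\bar w=0$ and $z\cdot u=1$ span $\bar w^\perp$. As $\supp\mu\not\subset\R\bar w$, one of them has $\sigma^2=\int(z\cdot w)^2\,d\mu>0$. For small $\varepsilon>0$, take
\[
\theta_0=\tfrac32\sigma^2\varepsilon^2,\qquad\theta_1=\varepsilon z-\tfrac32\sigma^2\varepsilon^2\bar w.
\]
Then $\theta_0+\theta_1\cdot w$ has mean zero, and $s_\theta=\frac12+\frac14(\theta_0+\theta_1\cdot w)+O(\varepsilon^3)$ uniformly on $\supp\mu$. Hence
\begin{gather*}
\alpha=\tfrac12+O(\varepsilon^3),\qquad r=\tfrac32\kappa\sigma^2\varepsilon^2+O(\varepsilon^3),\\
z\cdot m=-z\cdot m^c=\tfrac14\sigma^2\varepsilon+O(\varepsilon^2),\qquad\bar w\cdot m=1-\bar w\cdot m^c=\tfrac12+O(\varepsilon).
\end{gather*}
In particular $m\notin\R\bar w$, so $s_\theta$ is not constant and $m,m^c$ are independent.

Put $y=\kappa(k_1\varepsilon z+k_2\varepsilon^2\bar w)$ and $x=y+q$. The equations $y\cdot m^c=0$ and $x\cdot m=0$, divided by $\kappa\varepsilon^2$, form a linear system in $(k_1,k_2)$. As $\varepsilon\to0$, it converges to
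\[
-\tfrac14\sigma^2k_1+\tfrac12k_2=0,\qquad\tfrac14\sigma^2(k_1+1)+\tfrac12\big(k_2-\tfrac32\sigma^2\big)=0.
\]
This system is non-singular, with solution $(1,\sigma^2/2)$. So for small $\varepsilon$ the original equations have a solution, and it satisfies $x/(\kappa\varepsilon)\to2z$ and $y/(\kappa\varepsilon)\to z$. In particular $x,y\in H$.

Fix $\eta>0$ such that $-\eta z$ is interior to $\Delta(X)$, and set
\[
a=r\hat x,\qquad c=\eta\hat y,\qquad\gamma_1=(u\cdot x)/r,\qquad\gamma_2=(u\cdot y)/\eta.
\]
Then $a=O(\varepsilon^2)$ and $c\to\eta z$, while $\bar w\cdot c=\frac12\eta\sigma^2\varepsilon+o(\varepsilon)$. The menu is therefore safe, and $\theta$ is good, for small $\varepsilon$. Fix such an $\varepsilon$. Under a small perturbation of $\theta$, the linear system stays non-singular, its solution varies continuously, and all strict inequalities persist. This proves the claim.

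\medskip
\emph{Step 5: the second model uses the same $(\alpha,m)$.} Fix a good $\theta$ and its menu $T$. Let $(\tilde\alpha,\tilde m)$ solve \eqref{prog} for the second model. Replace $a$ by $a+t\xi$, obtaining a menu $T_t$ that is safe for small $t>0$. If $(\tilde\alpha,\tilde m)$ remains feasible, then \eqref{dual} and \eqref{env} give
\[
U(T)+t\tilde\alpha\,u\cdot\xi\ \le\ U'(T_t)=U(T_t)\ \le\ U(T)+t(\alpha u+\gamma_1m)\cdot\xi+o(t).
\]
So $f=(\alpha-\tilde\alpha)u+\gamma_1m$ satisfies $f\cdot\xi\ge0$ for every direction $\xi$ that preserves feasibility for small $t>0$.

All $\xi$ with $\xi\cdot\tilde m\ge0$ do so, and hence $f\in\R_+\tilde m$. Thus $(\alpha-\tilde\alpha)r=f\cdot a\ge0$. It follows that
\[
f\cdot(a+c)=(\alpha-\tilde\alpha)\,u\cdot(a+c)+\gamma_1\,c\cdot\bar w>0,
\]
so the constraint $(a+c)\cdot\tilde m\ge0$ is slack. Then $\xi=-a$ also preserves feasibility, which gives $f\cdot a\le0$. We conclude that $\tilde\alpha=\alpha$ and that $\tilde m$ is a positive multiple of $m$.

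Now instead replace $c$ by $c+t\xi$, where $\xi\cdot\tilde m^c\ge0$. Feasibility is preserved for small $t$, and the same comparison gives $0\le t\gamma_2\,\xi\cdot m^c+o(t)$. So $\tilde m^c$ is a positive multiple of $m^c$. Since $\tilde m+\tilde m^c=m+m^c$ and $m,m^c$ are independent, $\tilde m=m$. Thus $(\alpha,m)\in Z'$, and $U(T)=U'(T)$ gives $J'(\alpha,m)=J(\alpha,m)$.

\medskip
\emph{Step 6: continuation.} By Steps 1, 4 and 5, there is a non-empty set $O\subset\ri Z$, open in $\mathcal L$, such that $O\subset Z'$ and $J'=J>0$ on $O$. Hence $\kappa'>0$, and $\mathcal L$ is contained in the corresponding space $\mathcal L'$ for $\mu'$. The second model therefore satisfies the hypotheses of the theorem. By symmetry, $\mathcal L=\mathcal L'$.

The analytic functions $J$ and $J'$ agree on $O$, and so on the whole convex set $\ri Z\cap\ri Z'$. Suppose that some point of $\ri Z'$ is not in $\ri Z$. A segment from $O$ to that point first leaves $\ri Z$ at a point of $\ri Z'$, where $0<\alpha<1$. On approach to it, $\nabla J'$ stays bounded while $|\nabla J|\to\infty$, a contradiction. The symmetric argument gives $Z=Z'$. By Lemma~\ref{zonoid}, $\mu=\mu'$. Then $J=J'>0$ on $O$ forces $\kappa=\kappa'$. \qed

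\paragraph*{Proof of Theorem \ref{comp}:}
Statement (i) says that $U\ge U'$.

Suppose that (ii) holds, and take any signal for $\mu'$. Under $\mu$, generate message $i$ and then apply that signal as if the state were $w_i$. A realization with posterior mean $\hat w$ under $\mu'$ now has the same distribution and a posterior mean $k\hat w+tu$ with $t\ge0$. By \eqref{mono}, $U\ge U'$.

Conversely, let $U\ge U'$. Lemma~\ref{mean}(i) gives $S(\bar w')\subset S(\bar w)$, so $\bar w=k\bar w'+tu$ with $k,t\ge0$. If $k=0$, uninformative messages satisfy (ii). Otherwise rescale $\mu'$ so that $k=1$.

The vectors $(\int s_i\,d\mu,\int s_iw\,d\mu)_{i\le K}$, with $s_i\ge0$ and $\sum_is_i=1$, form a compact convex set. If (ii) fails, this set is disjoint from the closed convex set $\{(\alpha_i,\alpha_i(w_i+t_iu))_{i\le K}:t_i\ge0\}$. Strict separation gives $c_i\in\R$ and $z_i\in E$ with $z_i\cdot u\ge0$ and
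\[
\int\max_i\,(c_i+z_i\cdot w)\,d\mu<\sum_i\alpha_i(c_i+z_i\cdot w_i).
\]
After a small perturbation, $z_i\in H$. Choose $z\perp u$ with $z\cdot w_i=-z_i\cdot w_i$ for all $i$. Adding $z$ to every $z_i$ changes both sides by $z\cdot\bar w=z\cdot\bar w'$. So we may assume that $z_i\cdot w_i=0$.

Take $L>0$ with $Lu\cdot z_i\ge|z_i\cdot w|$ on $\mathrm{co}(\supp\mu)$ for all $i$, and take $M\ge L\max_{i,j}|z_i\cdot w_j|$. Choose $a_i$ with $u\cdot a_i=c_i$, $w_i\cdot a_i=0$, and $w_j\cdot a_i=-M$ for $j\ne i$. Let $A=\{a_i,\ a_i-Lz_i:i\le K\}$. Then $a_i$ is optimal for $w_i$, so full disclosure gives $U'(A)\ge\sum_i\alpha_ic_i$. On the other hand, $a_i$ is chosen only when $z_i\cdot w\ge0$. With the choice of $L$, this gives $\phi_A(w)\le\max_i(c_i+z_i\cdot w)$ on $\mathrm{co}(\supp\mu)$. By \eqref{up}, $U(A)<U'(A)$. A small multiple of $A$ is a menu, so this contradicts (i). \qed

\paragraph*{Proof of Theorem \ref{joint}:}
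Singletons determine $\mathbb E\tilde u$, whose scale is fixed by $\mathbb E\tilde u\cdot e=1$. Values are positively homogeneous, and small menus have singleton equivalents. So $U=U'$ on all subsets of $E$ with at most four elements.

Let $D$ be the open convex set of all $x$ with $\tilde u\cdot x>0$ on both supports. For $x\in D$, as in Lemma~\ref{mean}, $U(\{x,0\})=\mathbb E\tilde u\cdot x$ if and only if $\bar w\cdot x\ge0$, and likewise for $\rho'$. Since $D\supset e+W^\perp$ and $\bar w\notin W$, the hyperplane $\bar w^\perp$ cuts $D$. Hence $\bar w'$ is a positive multiple of $\bar w$, and we rescale so that they are equal.

Fix $p,q\in E$. Take a rule $s(\tilde u,w)$ for $\rho$, and put $\nu=\int s\tilde u\,d\rho$ and $m=\int sw\,d\rho$. Suppose that $m\notin W+\R\bar w$. By the hypothesis and convexity, such pairs $(\nu,m)$ are dense among all pairs generated by rules. The projections of $m$ and $m^c$ on $W^\perp$ are independent, which allows the following choices.

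First choose $y\in Ne+W^\perp$ with $y\cdot m^c=0$ and $y\cdot m=-q\cdot m$, where $N$ is so large that $y$ and $x=y+q$ lie in $D$. Next choose $L>0$ with $L\tilde u\cdot x\ge|w\cdot x|$ and $L\tilde u\cdot y\ge|w\cdot y|$ on $\mathrm{co}(\supp\rho')$. Finally choose $a\in p+W^\perp$ with
\[
a\cdot m=-a\cdot m^c=L\big(|y\cdot m|+|x\cdot m^c|\big).
\]
Let $A=\{a,\ a-Lx,\ 0,\ -Ly\}$. Then $a$ is optimal for $m$ and $0$ is optimal for $m^c$, so $U(A)\ge\nu\cdot p$.

Under $\rho'$, consider a posterior mean $(\tilde u,w)$. The lottery $a$ is chosen only if $w\cdot x\ge0$, and $0$ only if $w\cdot y\ge0$. By the choice of $L$, the principal's payoff is thus at most $\max\{\tilde u\cdot p+w\cdot x,\ w\cdot y\}$, whichever lottery is chosen. Jensen's inequality and $y\cdot\bar w=-q\cdot m$ give
\[
\nu\cdot p+m\cdot q\le\int(\tilde u\cdot p+w\cdot q)_+\,d\rho'.
\]
Taking the supremum over rules, we get $\int(\tilde u\cdot p+w\cdot q)_+\,d\rho\le\int(\tilde u\cdot p+w\cdot q)_+\,d\rho'$.

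With $p=e$ and a suitable large $q\perp W+\R\bar w$, the left side exceeds $1$. So $\rho'$ also satisfies the hypothesis, and by symmetry equality holds for all $p,q$. Replacing $p$ by $p+te$, $t\in\R$, shows that $\tilde u\cdot p+w\cdot q$ has the same distribution under both priors. By the Cram\'er--Wold theorem, $\rho=\rho'$. \qed

\paragraph*{Proof of Proposition \ref{sharp}:}
(i) Let $\mu_0$ be rich, with mean outside $\R u$. Take $\mu=\frac12\mu_0+\frac12\delta_{2u}$ and $\mu'=\frac12\mu_0+\frac14\delta_u+\frac14\delta_{3u}$, where $\delta_w$ is the point mass at $w$. Since $x\cdot u>0$, it is optimal in \eqref{P} to send the first message in all the added states. Their total mass and mean are the same under both priors, so $P$ is the same.

(ii) Take a non-zero $z\perp u$ and let $w=u+tz$. Under $\mu$, let $t$ equal $-1$ and $1$ with probabilities $1/4$ and $3/4$. Under $\mu'$, let $t$ equal $0$ and $1$ with equal probabilities. The feasible distributions of the posterior mean $\hat t$ are all those with mean $1/2$ on $[-1,1]$ and on $[0,1]$, respectively. So $U\ge U'$. Given a distribution of the first kind, move to $0$ all the mass on negative values and the fraction $\mathbb E(-\hat t)_+/\mathbb E\hat t_+<1$ of the mass on positive values. The result is of the second kind. The payoff does not fall, because $\phi_A$ is largest at $u$. Hence $U=U'$. \qed

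\paragraph*{Proof of Proposition \ref{indep}:}
The stated form is linear in mixtures, so it satisfies Axiom 2. Conversely, Axiom 2 and the existence of singleton equivalents make $U$ linear in mixtures. A signal that is optimal for a strictly positive mixture of finitely many menus is then optimal for each of them. The sets of optimal signals are compact, so one signal $\hat w$ is optimal for all menus.

If $\bar w\in\R_+u$, take $\beta=1$. If $\bar w\notin\R u$, then Lemma~\ref{mean}(i) gives $x\cdot\hat w\ge0$ almost surely for every $x\in S(\bar w)$. Hence $\hat w\in\R_+\bar w+\R_+u$. Since $\mathbb E\hat w=\bar w$, in fact $\hat w\in\R_+\bar w$. Take $v=\bar w/|\bar w|$ and $\beta=\Pr(\hat w=0)$.

Finally, let $\bar w$ be a negative multiple of $u$. If $\hat w\in\R u$ almost surely, the form holds with $v=-u$. Otherwise $\Pr(z\cdot\hat w<0)>0$ for some $z\perp u$. Since this signal is optimal for all pairs, $\limsup_{\varepsilon\downarrow0}P(z+\varepsilon u)<1$. But for each $\eta\in(0,1)$, the rule $1-\eta\mathbf 1\{z\cdot w<0\}$ has $\alpha\ge1-\eta$ and $z\cdot m>0$. By \eqref{P}, $P(z+\varepsilon u)\to1$, a contradiction. \qed

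\paragraph*{Proof of Proposition \ref{bounded}:}
Take $u,z_1,z_2$ orthonormal. Let $\mu$ be the distribution of $z_1+tz_2$, with $t$ uniform on $K+1$ points of $[0,1]$. Let $U^K$ be the free value when $\hat w$ may take at most $K$ values. The resulting distributions of $\hat w/|\hat w|$ form a compact set. So $U^K$ has the form \eqref{bm}, with cost zero on this set and infinity elsewhere.

By using recommendations, $U^K$ equals the unrestricted value $U$ on menus with at most $K$ lotteries. If $U^K$ represented a free hidden persuasion preference, Theorem~\ref{free} would thus give $U^K=U$ on all menus. But for small $\varepsilon>0$, the menu
\[
A=\big\{\varepsilon\big(\tau z_2-\tfrac12\tau^2z_1+\tau^2u\big):\tau\in[0,1]\big\}
\]
has $\phi_A(z_1+tz_2)=\varepsilon t^2$ on $[0,1]$. This is strictly convex, so only full disclosure is optimal, and $U^K(A)<U(A)$. \qed

\begin{thebibliography}{99}

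\bibitem[Ahn and Sarver(2013)]{AS13}
Ahn, D. S., and T. Sarver (2013): ``Preference for Flexibility and Random Choice,'' \emph{Econometrica}, 81, 341--361.

\bibitem[Chatterjee and Krishna(2009)]{CK09}
Chatterjee, K., and R. V. Krishna (2009): ``A `Dual Self' Representation for Stochastic Temptation,'' \emph{American Economic Journal: Microeconomics}, 1(2), 148--167.

\bibitem[Dekel and Lipman(2012)]{DL12}
Dekel, E., and B. L. Lipman (2012): ``Costly Self-Control and Random Self-Indulgence,'' \emph{Econometrica}, 80, 1271--1302.

\bibitem[Dekel et al.(2001)]{DLR01}
Dekel, E., B. L. Lipman, and A. Rustichini (2001): ``Representing Preferences with a Unique Subjective State Space,'' \emph{Econometrica}, 69, 891--934.

\bibitem[Dworczak and Martini(2019)]{DM19}
Dworczak, P., and G. Martini (2019): ``The Simple Economics of Optimal Persuasion,'' \emph{Journal of Political Economy}, 127, 1993--2048.

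\bibitem[Gentzkow and Kamenica(2014)]{GK14}
Gentzkow, M., and E. Kamenica (2014): ``Costly Persuasion,'' \emph{American Economic Review}, 104(5), 457--462.

\bibitem[Higashi, Ozbek, and Takeoka(2025)]{HOT25}
Higashi, Y., K. Ozbek, and N. Takeoka (2025): ``Axiomatic Foundations of Bayesian Persuasion,'' arXiv:2512.23409.

\bibitem[Jakobsen(2021)]{Jakobsen21}
Jakobsen, A. M. (2021): ``An Axiomatic Model of Persuasion,'' \emph{Econometrica}, 89, 2081--2116.

\bibitem[Jakobsen(2024)]{Jakobsen24}
Jakobsen, A. M. (2024): ``Revealed Persuasion,'' working paper.

\bibitem[Kamenica and Gentzkow(2011)]{KG11}
Kamenica, E., and M. Gentzkow (2011): ``Bayesian Persuasion,'' \emph{American Economic Review}, 101, 2590--2615.

\bibitem[Koshevoy and Mosler(1998)]{KM98}
Koshevoy, G., and K. Mosler (1998): ``Lift Zonoids, Random Convex Hulls and the Variability of Random Vectors,'' \emph{Bernoulli}, 4, 377--399.

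\bibitem[Lu(2016)]{Lu16}
Lu, J. (2016): ``Random Choice and Private Information,'' \emph{Econometrica}, 84, 1983--2027.

\bibitem[Lu(2019)]{Lu19}
Lu, J. (2019): ``Bayesian Identification: A Theory for State-Dependent Utilities,'' \emph{American Economic Review}, 109, 3192--3228.

\bibitem[Mat\v{e}jka and McKay(2015)]{MM15}
Mat\v{e}jka, F., and A. McKay (2015): ``Rational Inattention to Discrete Choices: A New Foundation for the Multinomial Logit Model,'' \emph{American Economic Review}, 105, 272--298.

\bibitem[Mensch(2025)]{Mensch25}
Mensch, J. (2025): ``Revealed Bayesian Persuasion,'' arXiv:2504.01829.

\bibitem[Mihm and Ozbek(2018)]{MO18}
Mihm, M., and K. Ozbek (2018): ``Mood-Driven Choices and Self-Regulation,'' \emph{Journal of Economic Theory}, 176, 727--760.

\bibitem[Ozbek(2026)]{Ozbek26}
Ozbek, K. (2026): ``Bayesian Persuasion under Bias Management,'' arXiv:2602.10821.

\bibitem[Sadowski(2013)]{Sadowski13}
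Sadowski, P. (2013): ``Contingent Preference for Flexibility: Eliciting Beliefs from Behavior,'' \emph{Theoretical Economics}, 8, 503--534.

\end{thebibliography}

\end{document}
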